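\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Card}{\mathsf{Card}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}

\title{The Worst-Case Cost of Complete Triggers:\\ An Exponential Lower Bound for Sets with Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground satisfiability for finite sets with union, intersection, difference and comparison of cardinalities is in NP. We prove that every finite, sound and complete trigger axiomatization of this theory has inputs of size $m$ on which some conflict-free run of the SMT solver makes $2^{\Omega(m)}$ non-redundant instantiations. The axioms may use any auxiliary symbols, the solver may use E-matching and linear integer arithmetic, and no complexity assumption is made. The bound is a worst case over the truth values chosen by the solver and the order of instantiation. For axioms without equality or arithmetic, there are satisfiable inputs and truth values for which it holds in every order. The bound is tight up to the constant in the exponent: every theory in NP over a finite signature has an axiomatization whose conflict-free runs have length $2^m m^{O(1)}$. The lower bound uses the recent homogeneous dual Ramsey theorem.
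\end{abstract}

\section{Introduction}

When an SMT solver lacks a theory, the user can supply it as quantified axioms with \emph{triggers} \cite{simplify}, patterns that say when an axiom should be instantiated. With the right axioms and triggers the solver becomes a decision procedure \cite{dross}. Lynch and Miner \cite{lm} showed that complete triggers can be read off a clause set saturated by Resolution under a suitable selection function. They also found classes of theories for which every run then takes polynomial time, and they asked what can be done for theories that cannot be saturated.

Behind this lies a broader question. Can axioms with triggers always stand in for a theory solver, at polynomial cost? The SAT solver supplies nondeterminism, so the natural hope is that every theory in NP has a complete axiomatization which makes polynomially many instances along each branch of the search. We show that this fails for a theory in everyday use in program verification.

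\begin{example}
Reasoning about the sizes of finite sets rests on the axiom
\[ |X| = |X\cap Y| + |X\setminus Y|. \]
Here are three ways to control it.
\begin{enumerate}
\item With the trigger $\{|X\cap Y|\}$, it does not fire on the unsatisfiable input $|a\cup b|<|a|$.
\item With the trigger $\{|X|,|Y|\}$, each instance supplies new matches, and there is a matching loop.
\item Auxiliary symbols can restrict it to splitting the input sets into their Venn regions. This stops, but there are exponentially many regions.
\end{enumerate}
\end{example}

One could hope for a fourth way. A satisfiable input always has a solution with polynomially many nonempty Venn regions, which puts the problem in NP \cite{kr}. Auxiliary symbols let the axioms guess bits, name elements, call the arithmetic solver and simulate Turing machines. Our main result, Theorem~\ref{main}, is that none of this is enough. \emph{Every} finite, sound and complete axiomatization admits a conflict-free branch with $2^{\Omega(m)}$ instances on an input of size $m$, even with E-matching and built-in linear integer arithmetic.

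That branch is obtained by choosing both the truth values of the atoms and the order of the instances. Two further results remove these choices in important cases. Corollary~\ref{eager} gives the same bound for eager instantiation over a set of terms that grows monotonically with the input, where there is nothing to choose. Theorem~\ref{pure} treats axioms without equality or arithmetic, the setting of \cite{lm}. There we find a satisfiable input and a model of the axioms such that a solver whose guesses all agree with this model needs exponentially many instances, in any order, before it can answer ``satisfiable''.

In the other direction, every theory over a finite signature with decidable ground satisfiability has a sound and complete trigger axiomatization whose branches are bounded on each input. The overhead is $2^m$ times a polynomial (Theorem~\ref{upper}). So the best possible worst-case branch length for sets with cardinality is $2^{\Theta(m)}$.

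The difficulty in the lower bound is that nothing is known about the auxiliary symbols. We use Ramsey theory to find a model of the axioms in which they can see only the relative sizes of Venn regions and the order in which those regions first appear. We then take an unsatisfiable input whose small parts can be realized in this model in compatible ways. The solver meets no conflict until it builds a term that depends on a constant fraction of the input constants. Doubling these constants makes it build exponentially many such terms, all with different values.

Section 2 fixes notation, and Section 3 describes the solver. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 discusses earlier work, and Section 7 states what remains open.

\section{Preliminaries}

We use many-sorted first-order logic with equality. Variables are capital letters. There is a sort $\mathit{Int}$ with numerals, $+$, $-$ and $<$, and all other symbols are uninterpreted. Unless we say otherwise, a \emph{structure} interprets $\mathit{Int}$ as $\mathbb Z$, and satisfiability and entailment refer to such structures.

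A \emph{theory} $T$ is a nonempty class of structures for a finite one-sorted signature $\Sigma$, which does not involve $\mathit{Int}$ and whose predicates have positive arity. An \emph{input} is a finite set of ground clauses over $\Sigma$ and new \emph{input constants}. Its \emph{size} is its number of symbol occurrences. It is \emph{$T$-satisfiable} if it holds in a member of $T$ for some values of the input constants.

\begin{definition}
The theory $\Card$ consists of the power sets of finite sets, with $\cup$, $\cap$, $\setminus$ and the predicate $\prec$, where $x\prec y$ means $|x|<|y|$.
\end{definition}

$\Card$-satisfiability is in NP \cite{kr}. Our lower bounds use only inputs made of unit clauses $s\prec t$, so they carry over to richer languages of finite sets. The proofs are unchanged if $s\prec t$ abbreviates $\mathit{card}(s)<\mathit{card}(t)$ for an integer-valued symbol $\mathit{card}$.

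Let $S$ be a finite set of \emph{names}. A \emph{letter} on $S$ is a member of $\{0,1\}^S$, and a \emph{word} on $S$ is a purely periodic map $a:\mathbb N\to\{0,1\}^S$. We also view $a$ as a tuple $(a_x)_{x\in S}$ of periodic subsets of $\mathbb N$. Its restriction to $J\subseteq S$ is $a|_J$. The \emph{distribution} of $a$ gives the density of each letter. Two words have the same \emph{shape} if they have the same distribution and their letters make their first appearances in the same order. All distributions in this paper are rational. A distribution is \emph{positive} if every letter has positive probability.

\begin{lemma}\label{extend}
Let $a$ be a word on $S$, and let $\nu$ be a positive distribution of letters on $S'\supseteq S$ whose marginal on $S$ is the distribution of $a$. At finitely many positions $i$, prescribe a letter extending $a(i)$. Then $a$ extends to a word on $S'$ with distribution $\nu$ and with the prescribed letters.
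\end{lemma}

\begin{proof}
Take any period $L$ of $a$ that exceeds the prescribed positions and for which every $L\nu(\beta)$ is an integer at least the number of these positions. Within one period, share out the positions carrying a letter $\alpha$ among the extensions $\beta$ of $\alpha$, giving $L\nu(\beta)$ positions to $\beta$. The prescriptions exceed none of these quotas. The resulting word has period $L$.
\end{proof}

We need two results from combinatorics. Write $[N]=\{0,\dots,N-1\}$. A \emph{$q$-equipartition} is a partition into $q$ classes of equal size.

\begin{fact}[Homogeneous dual Ramsey theorem {\cite[Theorem 2]{hkst}}]\label{hdr}
For positive integers $q,q',c$ with $q\mid q'$ there is a multiple $N$ of $q'$ with the following property. For every coloring of the $q$-equipartitions of $[N]$ with $c$ colors, there is a $q'$-equipartition $\Theta$ of $[N]$ such that all $q$-equipartitions coarser than $\Theta$ have the same color.
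\end{fact}

\begin{fact}[\cite{bollobas}]\label{expander}
There is $\varepsilon>0$ such that for every large even $n$ there is a 3-regular graph on $n$ vertices in which at least $\varepsilon|A|$ edges leave each set $A$ of at most $n/2$ vertices.
\end{fact}

\section{Inference System}

An \emph{axiomatization} $P$ is a finite set of pairs $(C,\tau)$. Here $C$ is a clause, and its \emph{trigger} $\tau$ is a finite set of terms and literals with the same variables as $C$. A clause may appear with several triggers. The clauses may use $\Sigma$, equality, arithmetic, and any further sorts and symbols, but no input constants. Terms in $\tau$ are the usual patterns of E-matching. Literals in $\tau$ must be known to be true. The triggers of \cite{lm} are the case where $\tau$ consists of the complements of the selected literals.

Solvers differ in how much they deduce while matching, so we leave this as a parameter. A \emph{matcher} is a relation $M\vdash L$ between sets of ground literals and ground literals such that
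\begin{enumerate}
\item if $M\vdash L$ then $M$ entails $L$;
\item $M\vdash L$ for $L\in M$, and if $M'$ derives every member of $M$ and $M\vdash L$, then $M'\vdash L$;
\item $M\vdash t=t$, and if $M\vdash s=t$ then the literals derived from $M$ are closed under replacing an occurrence of $s$ by $t$.
\end{enumerate}
The least matcher is \emph{congruence closure}, and the greatest is entailment. For consistent $M$, in the absence of equality and arithmetic, every matcher gives plain syntactic matching. The \emph{terms of $M$} are all subterms of its literals.

\medskip
\noindent\textbf{$M$-Instantiation:}
\[ \frac{(C,\tau)\in P}{C\theta} \]
where
\begin{enumerate}
\item $\theta$ maps each variable of $C$ to a term of $M$;
\item $M\vdash L\theta$ for each literal $L\in\tau$;
\item for each term $t\in\tau$ there is a term $t'$ of $M$ with $M\vdash t\theta=t'$.
\end{enumerate}
In this case $M$ \emph{enables} $C\theta$. The instance is \emph{redundant} if an instance $C\theta'$ has already been made with $M\vdash X\theta=X\theta'$ for all variables $X$ of $C$.

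\begin{definition}
A \emph{branch} from an input $G$ \emph{following} a structure $\A$ is a finite sequence of instances with the properties below. Let $M_i$ be the set of literals true in $\A$ whose atoms occur in $G$ or in the first $i$ instances.
\begin{enumerate}
\item $\A$ satisfies $G$ and all the instances.
\item The $i$th instance is enabled by $M_{i-1}$ and is not redundant at that point.
\end{enumerate}
The last $M_i$ is the \emph{literal set} of the branch. The branch is \emph{saturated} if its literal set enables only redundant instances.
\end{definition}

A branch is thus a stretch of a solver's run in which every decision agrees with $\A$ and no conflict occurs, either propositional or arithmetical. Decisions may have either polarity, as in \cite{dross,ggs} and in Section 3 of \cite{lm}. The structure $\A$ need not satisfy $P$.

\begin{definition}
$P$ is \emph{sound} for $T$ if $G\cup P$ is satisfiable for every $T$-satisfiable input $G$. It is \emph{complete} for $T$ if every input with a saturated branch is $T$-satisfiable.
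\end{definition}

Soundness makes the answer ``unsatisfiable'' correct. Completeness allows the solver to answer ``satisfiable'' when it runs out of instances. Neither requires termination.

\section{Lower Bound Proof}

Throughout this section $P$ is sound for $\Card$ and the matcher is arbitrary. Fix $\rho\ge2$ that bounds the arities of all symbols and the number of variables in each clause of $P$.

We begin with a model of $P$ in which the auxiliary symbols see only shapes. This is the one structure whose integers may be nonstandard. An atom $s\prec t$ over periodic sets is \emph{true of densities} if the set denoted by $s$ has smaller density than the set denoted by $t$.

\begin{lemma}\label{canonical}
There is a model $\U$ of $P$ and of the first-order theory of $(\mathbb Z,+,-,<)$ with numerals, having a constant for each periodic set, such that
\begin{enumerate}
\item[(a)] every atom $s\prec t$ that is true of densities holds in $\U$;
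\item[(b)] if $a$ and $a'$ have the same shape, then $\U\models\varphi(a)\leftrightarrow\varphi(a')$ for every formula $\varphi$ that does not mention the new constants.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness it suffices to meet finitely many of the requirements in (a) and (b). Let $q$ be a common period of the sets they mention. Take $N$ from Fact~\ref{hdr}, with $q'=q^4$ and with one color for each truth assignment to the sentences $\varphi(a),\varphi(a')$ in these requirements. Introduce a constant for each subset of $[N]$. Substitute these constants in all ways into the finitely many atoms from (a), and keep the true results. They form a $\Card$-satisfiable input, so by soundness they hold in some model $\A$ of $P$.

Number the classes of every partition in the order of their least elements. For a $q$-equipartition $\Pi$ and a word $a$ of period $q$, let $a\Pi$ be the finite string that has the letter $a(j)$ throughout class $j$. When $\Pi$ partitions $[N]$, this is a tuple of subsets of $[N]$. The map $a\mapsto a\Pi$ preserves Boolean operations and relative sizes. So for any $\Pi$, interpreting $a$ as $a\Pi$ in $\A$ meets the requirements from (a).

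Color $\Pi$ by the truth values in $\A$ of the sentences $\varphi(a\Pi)$ and $\varphi(a'\Pi)$, and take $\Theta$ from Fact~\ref{hdr}. The $q$-equipartitions coarser than $\Theta$ correspond to the $q$-equipartitions of $[q^4]$, with the same numbering of classes. We claim that if $a,a'$ have period $q$ and the same shape, then $a\Pi=a'\Pi'$ for some $q$-equipartitions $\Pi,\Pi'$ of $[q^4]$. Given the claim, any fixed $\Pi_0$ coarser than $\Theta$ meets the requirements from (b), because in $\A$
\[ \varphi(a\Pi_0)\iff\varphi(a\Pi)\iff\varphi(a'\Pi')\iff\varphi(a'\Pi_0). \]

To prove the claim, let $\alpha_1,\dots,\alpha_s$ be the letters of $a$ in order of first appearance. Choose a string $u$ of length $q^4$, with the distribution of $a$, that has the prefix
\[ (\alpha_1)^q\,(\alpha_1\alpha_2)^q\cdots(\alpha_1\cdots\alpha_s)^q. \]
This is possible because the prefix has length at most $q^3$ and each $\alpha_j$ is to occur at least $q^3$ times. The choice of $u$ depends only on the shape, so it is enough to find $\Pi$ with $a\Pi=u$.

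Cut $a(0)\cdots a(q-1)$ just before the first appearance of each letter. The $j$th piece starts with $\alpha_j$, uses only $\alpha_1,\dots,\alpha_j$, and has length at most $q$. Send its $i$th letter to the same letter in the $i$th repetition within $(\alpha_1\cdots\alpha_j)^q$. This gives $q$ increasing positions in $u$, which include the first appearance of every letter. Make them the least elements of the $q$ classes. Put each other position of the prefix in the first class with the same letter. No class has more than $q^3$ elements so far. Share out the remaining positions, according to their letters, so that each class has exactly $q^3$. Then $a\Pi=u$.
\end{proof}

We now define the hard inputs. Take a graph $(V,E)$ from Fact~\ref{expander} with $n$ large, fix a vertex $r$, and put $\ell=\lceil\log_2 n\rceil$. The input constants, which also serve as names, are
\[ I=\{d,c_0,\dots,c_\ell\}\cup\{x_e^0,x_e^1 : e\in E\}. \]
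For $\sigma\in\{0,1\}^E$, let $I^\sigma$ consist of $d$, the $c_j$, and the constants $x_e^{\sigma(e)}$. Let $w_u^\sigma$ be a term for the symmetric difference of the three constants $x_e^{\sigma(e)}$ with $e$ incident to $u$. Put $y_u^\sigma=w_u^\sigma$ for $u\ne r$, and $y_r^\sigma=c_0\setminus w_r^\sigma$. The input $G^\sigma$ consists of the atoms
\begin{align}
&c_{j+1}\prec c_j\cap d,\qquad c_{j+1}\prec c_j\setminus d &&(0\le j<\ell),\label{halve}\\
&y_u^\sigma\prec c_\ell &&(u\in V).\label{parity}
\end{align}
Let $G^*=\bigcup_\sigma G^\sigma$. Since $y_u^\sigma$ depends on only three bits of $\sigma$, the input $G^*$ has $8n+2\ell$ atoms, and its size is $O(n)$.

\begin{lemma}\label{unsat}
Each $G^\sigma$ is $\Card$-unsatisfiable.
\end{lemma}

\begin{proof}
Every edge has two ends, so every point lies in an even number of the sets $w_u^\sigma$. A point of $c_0$ outside all the $y_u^\sigma$ would lie in $w_r^\sigma$ alone. Hence the $y_u^\sigma$ cover $c_0$, and (\ref{parity}) gives $|c_0|<n|c_\ell|$. But (\ref{halve}) gives $2^\ell|c_\ell|<|c_0|$.
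\end{proof}

Small parts of $G^*$ can nevertheless be satisfied in compatible ways. Let $K$ be the largest integer below $\varepsilon n/2$, and call $S\subseteq I$ \emph{small} if $|S|\le K$. For small $S$, delete from the graph every edge $e$ with $x_e^0\in S$ or $x_e^1\in S$. Some remaining component has more than $n/2$ vertices. Otherwise, summing the expansion inequality over the components would show that at least $\varepsilon n/2$ edges had been deleted. Call this component $\Gamma(S)$. If $S\subseteq S'$ are small, then $\Gamma(S')\subseteq\Gamma(S)$.

For $v\in V$, let $Z_v\subseteq\{0,1\}^E$ be the set of edge sets whose vertices of odd degree are exactly $r$ and $v$, or none if $v=r$. The graph is connected, so $Z_v$ is nonempty. Adding a path from $v$ to $v'$ modulo 2 is a bijection from $Z_v$ to $Z_{v'}$.

Put $\delta=3^{-\ell-1}$, and define a positive distribution $\nu_v$ of letters on $I$ as follows. The bits $d$ and $c_j$ are independent and equal 1 with probabilities $1/2$ and $3^{-j-1}$. Independently of them:
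\begin{itemize}
\item with probability $\delta$, all the bits $x_e^i$ are uniform and independent (the \emph{noise case});
\item otherwise $x_e^0=x_e^1=p_e$ for all $e$, where $p$ is uniform in $Z_v$.
\end{itemize}
For small $S$, let $\mu_S$ be the marginal of $\nu_v$ on $S$, where $v\in\Gamma(S)$. This does not depend on $v$, since two choices are joined by a path that avoids the deleted edges. It follows that $\mu_S$ is the marginal of $\mu_{S'}$ whenever $S\subseteq S'$ are small.

Let $h=2^{|I|}$, and fix a list $\eta(0),\dots,\eta(h-1)$ of all letters on $I$, called the \emph{header}. For small $S$, let $W(S)$ be the set of words on $S$ that have distribution $\mu_S$ and begin with the restriction of the header to $S$. By Lemma~\ref{extend}, $W(S)$ is nonempty, and restriction maps $W(S)$ onto $W(J)$ for $J\subseteq S$.

\begin{lemma}\label{local}
If $S$ is the set of names in an atom of $G^*$, then the atom holds in $\U$ at every $a\in W(S)$.
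\end{lemma}

\begin{proof}
By Lemma~\ref{canonical}(a) we need only compare densities. For (\ref{halve}), $3^{-j-2}<3^{-j-1}/2$. For (\ref{parity}), all edges at $u$ have been deleted, so $\mu_S$ is a marginal of some $\nu_v$ with $v\neq u$. Under $\nu_v$, a position belongs to $y_u^\sigma$ only in the noise case, and then with probability at most $1/2$. So $y_u^\sigma$ has density at most $\delta/2$, while $c_\ell$ has density $\delta$.
\end{proof}

We want to evaluate ground terms as functions on the sets $W(S)$. A term may mention many names although its value depends on few. The next definition allows us to hide the others.

\begin{definition}
Let $S$ be small. A map $g:W(S)\to\U$ is \emph{definable} if there are a finite set of names $S^+\supseteq S$, a positive distribution $\nu$ on $S^+$ with marginal $\mu_S$, a string $\eta^+$ of $h$ letters on $S^+$ that agrees with the header on $S$, and a term $t$ over $S^+$, such that
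\[ g(b|_S)=t(b)\quad\text{for every word $b$ that has distribution $\nu$ and begins with $\eta^+$.} \]
\end{definition}

The names in $S^+\setminus S$ are \emph{hidden} and may be renamed freely. If $a$ is a word on a superset of $S$, we write $g(a)$ for $g(a|_S)$.

\begin{lemma}\label{definable}
Let $S$ be small, and let $g_1,\dots,g_j$ be definable on subsets $S_1,\dots,S_j$ of $S$.
\begin{enumerate}
\item[(a)] For each formula $\varphi$ as in Lemma~\ref{canonical}(b), the truth value of $\varphi(g_1(a),\dots,g_j(a))$ is the same for all $a\in W(S)$.
\item[(b)] For each function symbol $f$, the map $a\mapsto f(g_1(a),\dots,g_j(a))$ is definable on $S$.
\item[(c)] If a definable map on $S$ depends only on $a|_J$, then the induced map on $W(J)$ is definable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_i$ be given by $S_i^+,\nu^i,\eta_i^+,t_i$, with the sets of hidden names disjoint from each other and from $S$. Put $S^+=S\cup\bigcup_iS_i^+$. Let $\eta^+$ combine the header on $S$ with the strings $\eta_i^+$. Define $\nu$ by drawing a letter from $\mu_S$ and then, independently for each $i$, drawing the hidden bits of $g_i$ from $\nu^i$ conditioned on the letter on $S_i$. This distribution is positive and has the marginals $\nu^i$. So $g_i(b|_{S_i})=t_i(b)$ for every word $b$ that has distribution $\nu$ and begins with $\eta^+$. This proves (b).

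For (a), let $a\in W(S)$. We extend it to such a word $b$ in which the letters missing from $\eta^+$ first appear in lexicographic order. Go through the positions $i\ge h$, and let $\beta$ be the least letter not yet used. Put $b(i)=\beta$ if $\beta$ extends $a(i)$. Otherwise use a letter of $\eta^+$ that extends $a(i)$, which exists because the header contains every letter. Every letter on $S$ recurs in $a$, so after finitely many steps all letters on $S^+$ have been used. Complete $b$ by Lemma~\ref{extend}. The shape of $b$ does not depend on $a$, so (a) follows from Lemma~\ref{canonical}(b) applied to $\varphi(t_1,\dots,t_j)$.

For (c), keep the same data and treat the names in $S\setminus J$ as hidden.
\end{proof}

The following lemma controls the equalities that the solver can discover.

\begin{lemma}\label{intersect}
Let $g$ and $g'$ be definable on $S$ and $S'$, where $S\cup S'$ is small. If $g(b)=g'(b)$ for some $b\in W(S\cup S')$, then $g$ and $g'$ both factor through the same map on $W(S\cap S')$.
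\end{lemma}

\begin{proof}
By Lemma~\ref{definable}(a), the equation holds for all $b\in W(S\cup S')$. Put $J=S\cap S'$, and let $a,a^*\in W(S)$ agree on $J$. Choose a common period $L$ such that every $L\mu_{S\cup S'}(\beta)$ is an integer at least $h+2$. The two words have the same first $h$ letters and the same letter counts. So $a$ can be turned into $a^*$ by repeatedly swapping, in every period, the letters at two positions $h\le i<j<L$ that agree on $J$. All intermediate words lie in $W(S)$, so we may assume that there is just one swap.

By the proof of Lemma~\ref{extend}, $a$ extends to a word $b\in W(S\cup S')$ of period $L$ in which $b(i)$ and $b(j)$ agree on $S'\setminus S$. They then agree on all of $S'$. Swapping them gives $b^*\in W(S\cup S')$ with $b^*|_S=a^*$ and $b^*|_{S'}=b|_{S'}$. Therefore
\[ g(a)=g'(b)=g'(b^*)=g(a^*). \]
So $g$ factors through $W(J)$, and by symmetry so does $g'$. The induced maps agree because restriction to $W(J)$ is onto.
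\end{proof}

A \emph{value} is a definable map on a small set $S$ that factors through no proper subset of $S$. We call $S$ its \emph{support} and $|S|$ its \emph{rank}. By Lemmas~\ref{definable}(c) and~\ref{intersect}, every definable map reduces to a unique value. Two different values whose supports have a small union $S$ differ at every $a\in W(S)$.

We assign values $[t]$ to ground terms by recursion. For $x\in I$, $[x]$ is the reduction of $a\mapsto a_x$. If $[t_1],\dots,[t_j]$ are defined and the union $S$ of their supports is small, then $[f(t_1,\dots,t_j)]$ is the reduction of $a\mapsto f([t_1](a),\dots,[t_j](a))$. Under the same condition, a literal with arguments $t_1,\dots,t_j$ is \emph{locally true} if it holds in $\U$ of $[t_1](a),\dots,[t_j](a)$ for $a\in W(S)$. By Lemma~\ref{definable}(a), exactly one of the literal and its complement is locally true. The support of $[t]$ contains only names that occur in $t$.

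Put $k=\lfloor K/(2\rho)\rfloor$. Then $k=\Theta(n)$, and we may assume $k\ge5$. A term is \emph{tame} if it and all its subterms have values of rank at most $K/2$. It is \emph{low} if it is tame and its own value has rank at most $k$. An instance $C\theta$ is \emph{low} if every $X\theta$ is low.

\begin{lemma}\label{low}
The terms of $G^*$ are low and its atoms are locally true. In a low instance of a clause of $P$, all terms are tame, every atom has a local truth value, and some literal is locally true.
\end{lemma}

\begin{proof}
An atom of $G^*$ mentions at most five names, so the first sentence follows from Lemma~\ref{local}. For a low instance $C\theta$, let $S$ be the union of the supports of the values $[X\theta]$. Then $|S|\le\rho k\le K/2$. By induction on a subterm $t$ of $C$, the value $[t\theta]$ is defined, its support lies in $S$, and $[t\theta](a)$ is the value of $t$ in $\U$ under $X\mapsto[X\theta](a)$, for all $a\in W(S)$. Since $\U\models C$, some literal of $C\theta$ is locally true.
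\end{proof}

The arithmetic solver combines any number of constraints at once, so it might detect an inconsistency among locally true literals. We show that it cannot.

\begin{lemma}\label{consistent}
Let $M$ be a finite set of locally true literals whose terms are tame. Then $M$ holds in a structure, with the standard integers, in which two terms of $M$ are equal exactly when they have the same value.
\end{lemma}

\begin{proof}
We first assign an integer $z_g$ to each value $g$ of an integer term of $M$. Any two of these values have supports with a small union. Impose the following constraints.
\begin{itemize}
\item For each term $s\pm t$ of $M$, the equation $z_{[s\pm t]}=z_{[s]}\pm z_{[t]}$. For each numeral $c$ of $M$, the equation $z_{[c]}=c$.
\item If $g(a)-g'(a)$ is a standard integer $c$, the equation $z_g-z_{g'}=c$.
\item If $g(a)-g'(a)$ exceeds every standard integer, the inequality $z_g-z_{g'}\ge1$. Call such a pair \emph{far}.
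\end{itemize}
By Lemma~\ref{definable}(a), these conditions do not depend on $a$. Each equation involves a small set $S$ of names and is satisfied in $\U$ by the numbers $g(a)$ for every $a\in W(S)$.

\emph{The equations have an integer solution.} For each modulus, the residue of $g(a)$ is independent of $a$, again by Lemma~\ref{definable}(a). These residues solve the equations for that modulus. By the Smith normal form, a linear system that is solvable for every modulus is solvable in $\mathbb Z$.

\emph{For every integer $R$, the equations have a rational solution in which $z_g-z_{g'}\ge R$ for all far pairs.} Choose $L$ such that $L\mu_S(\alpha)$ is an integer at least $h$ for all small $S$ and all letters $\alpha$. Let $W_L(S)$ be the finite nonempty set of words in $W(S)$ with period $L$. The permutations of the positions $h,\dots,L-1$ act transitively on $W_L(S)$ and commute with restriction. So restriction takes the uniform distribution on $W_L(S)$ to the uniform distribution on $W_L(J)$, for $J\subseteq S$. Let $\bar z_g$ be the average of $g$ over $W_L(J)$, where $J$ is its support, computed in the divisible hull of the integers of $\U$. Averaging each constraint over its own set $W_L(S)$ shows that the $\bar z_g$ satisfy all the equations, and that $\bar z_g-\bar z_{g'}\ge R$ for far pairs. A finite rational linear system with a solution in an ordered vector space extending $\mathbb Q$ has a solution in $\mathbb Q$, by Farkas' lemma.

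The kernel of the equations is spanned by integer vectors. Since there is an integer solution, there is a bound $R_0$ such that every rational solution is within $R_0$, in each coordinate, of an integer solution. Taking $R\ge2R_0+1$ gives integers $z_g$ that satisfy all the constraints. The map $g\mapsto z_g$ is injective, and it preserves the order and the arithmetic operations occurring in $M$.

Interpret each other sort as the set of values of its terms in $M$, with one extra element. Interpret the uninterpreted symbols by the recursion above on the tuples occurring in $M$, with $z_g$ in place of $g$, and arbitrarily elsewhere. This is well defined, since the value of a term and the local truth of a literal depend only on the values of the arguments.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be a sound and complete axiomatization of $\Card$, for any matcher. There is $c>0$ such that for every large $m$, some unsatisfiable input of size at most $m$ has a branch of length at least $2^{cm}$.
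\end{theorem}

\begin{proof}
A \emph{low run} from $G^*$ or from some $G^\sigma$ is built by repeatedly adding an enabled, non-redundant, low instance and giving each new atom its local truth value. By Lemmas~\ref{low} and~\ref{consistent}, every finite low run is a branch. If some low run is infinite, we are done. So assume that all are finite, and fix a maximal low run from $G^*$, with literal set $M^*$.

We claim that for each $\sigma$, some term of $M^*$ has a value of rank greater than $k$ with support in $I^\sigma$. Suppose this fails for $\sigma$, and take a maximal low run from $G^\sigma$. We show that at each of its stages the literal set $M$ satisfies
\begin{quote}
$(*)$\quad $M^*\vdash L$ for all $L\in M$, and for each term $t$ of $M$ there is a term $t^*$ of $M^*$ with $M^*\vdash t=t^*$.
\end{quote}
Whenever $M^*$ derives an equation between two terms of $M\cup M^*$, they have the same value, by Lemma~\ref{consistent} applied to $M\cup M^*$. So $(*)$ gives $[t]=[t^*]$. The support of $[t]$ lies in $I^\sigma$, so by our supposition both $t$ and $t^*$ are low.

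Initially $(*)$ holds because $G^\sigma\subseteq G^*$. Suppose that it holds for $M$ and that the next instance is $C\theta$. Define $\theta^*$ by $X\theta^*=(X\theta)^*$. By $(*)$ and the properties of a matcher, $M^*$ enables $C\theta^*$. This instance is low, so by maximality it is redundant. Hence the run from $G^*$ contains an instance $C\theta'$ with $M^*\vdash X\theta'=X\theta$, and so $[X\theta']=[X\theta]$, for all $X$. Corresponding atoms of $C\theta$ and $C\theta'$ thus have the same local truth value, and $M^*$ proves corresponding subterms equal. Replacing equals by equals gives $(*)$ for the new literals and terms.

Consequently all terms in the run from $G^\sigma$ are low, and so is every instance enabled at its end. By maximality the run is a saturated branch. This contradicts completeness and Lemma~\ref{unsat}, and proves the claim.

A value of rank greater than $k$ has at least $k-\ell-1$ names $x_e^i$ in its support. That support is therefore contained in $I^\sigma$ for at most a fraction $2^{-(k-\ell-1)}$ of all $\sigma$. By the claim, the terms of $M^*$ have at least $2^{k-\ell-1}=2^{\Omega(n)}$ different values. The input has $O(n)$ terms, and each instance adds a number of terms bounded in terms of $P$. So the branch has length $2^{\Omega(n)}$. Finally, choose an even $n=\Theta(m)$ such that $G^*$ has size at most $m$.
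\end{proof}

The same argument applies to procedures that choose their ground terms in advance, in the style of $\Psi$-local theory extensions \cite{ijs,bansal15}.

\begin{corollary}\label{eager}
Let $P$ be a finite clause set that is sound for $\Card$. Let $\Psi$ assign to each input $G$ a finite subterm-closed set of ground terms whose input constants occur in $G$, with $\Psi(G)\subseteq\Psi(G')$ for $G\subseteq G'$. Suppose that every $\Card$-unsatisfiable $G$ is unsatisfiable together with the ground instances of $P$ over $\Psi(G)$. Then $|\Psi(G)|\ge 2^{\Omega(m)}$ for some inputs $G$ of size at most $m$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{unsat}, \ref{low} and~\ref{consistent}, each $\Psi(G^\sigma)$ contains a term that is not low. A smallest such term has at most $\rho$ arguments, all low. So it has a value, of rank greater than $k$, with support in $I^\sigma$. All these terms lie in $\Psi(G^*)$, and the count in the last proof applies.
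\end{proof}

When matching is syntactic, we can make the input satisfiable and let the solver choose the order of instantiation.

\begin{theorem}\label{pure}
Let $P$ use neither equality nor arithmetic, and let it be sound and complete for $\Card$ on inputs without equality. There is $c>0$ such that for every large $m$ there are a $\Card$-satisfiable input $H$ of size at most $m$ and a model $\A$ of $H\cup P$ with the following property. No branch from $H$ that follows $\A$ and has length less than $2^{cm}$ is saturated.
\end{theorem}

\begin{proof}
Call a term \emph{narrow} if it mentions at most $k$ names. Narrow terms are low. For each $\sigma$, take a low run from $G^\sigma$ that substitutes only narrow terms and is continued for as long as this is possible. Let $\mathcal T$ be the set of all terms in these runs. If one of the runs is infinite, so is $\mathcal T$. Otherwise each run contains a term that is not narrow, since it is not saturated. The count in Theorem~\ref{main}, with occurring names in place of supports, then gives $|\mathcal T|\ge2^{k-\ell-1}$.

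We build one satisfiable input that imitates all these runs. Using a long period, choose a word $a$ on $I$ that begins with the header, and a periodic set $\Omega\supseteq[h]$ of density $\delta$, such that the letters on $\Omega$ are distributed as in the noise case of $\nu_r$ and the other letters as in its other case. For $p\in Z_v$, obtain $a^p$ from $a$ by adding $p_e$ modulo 2 to the bits $x_e^0$ and $x_e^1$ at all positions outside $\Omega$. Then $a^p$ begins with the header. It has distribution $\nu_v$, because $Z_r+p=Z_v$.

The set that $a^p$ assigns to $x_e^i$ depends only on the bit $p_e$. Introduce input constants $x_e^{i,0}$ and $x_e^{i,1}$ for the two possibilities. Let $\A$ be $\U$, without its unused integer sort, with these constants and $d,c_0,\dots,c_\ell$ interpreted by the corresponding periodic sets. For an expression $Q$ over $I$, let $Q^p$ result from replacing each $x_e^i$ by $x_e^{i,p_e}$.

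Suppose that the set $S$ of names in $Q$ is small. Call $p$ \emph{good} for $Q$ if $p\in Z_v$ for some $v\in\Gamma(S)$. In that case $a^p|_S\in W(S)$. So if $Q$ is a literal, it is locally true exactly when $\A\models Q^p$. Now suppose that $Q'$ has a small set of names $S'\supseteq S$. Every $p$ good for $Q'$ is good for $Q$. Conversely,
\begin{quote}
$(\dagger)$\quad if $p$ is good for $Q$, then some $p'$ good for $Q'$ has $Q^{p'}=Q^p$.
\end{quote}
To find $p'$, add to $p$ a path from $v$ to $\Gamma(S')$ that avoids the edges named in $S$.

Let $H$ consist of the atoms $L^p$ with $L\in G^*$ and $p$ good for $L$. Each $L$ contributes at most eight atoms, so $H$ has size $O(n)$. By the proof of Lemma~\ref{local} they are all true of densities. Hence $\A\models H$, and restricting the sets to one common period shows that $H$ is $\Card$-satisfiable.

Let $M$ be the literal set of a saturated branch from $H$ following $\A$. We show by induction along each of our runs that $L^p\in M$ for each literal $L$ in its literal set and each $p$ good for $L$. By $(\dagger)$, this also makes $t^p$ a term of $M$ for each term $t$ so far and each $p$ good for $t$. The initial literals are covered by the definition of $H$. Let $L$ be added by an instance $C\theta$, which mentions at most $\rho k$ names. By $(\dagger)$ we may assume that $p$ is good for $C\theta$. Matching is syntactic, so the terms $X\theta$ and the members of the instantiated trigger were already present, and $p$ is good for all of them. By induction $M$ enables $(C\theta)^p$, and by saturation this instance is on the branch. Since $\A\models L^p$, we get $L^p\in M$.

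A term $t$ can be recovered from $t^p$. So $M$ has at least $|\mathcal T|$ terms, and the bound follows as before.
\end{proof}

\section{Decision Procedures and a Matching Upper Bound}

We now show that, with auxiliary symbols, triggers can express every decision procedure for a ground theory, and that a factor $2^m$ is enough. The construction guesses an order on the input terms and runs a machine on every sorted list of them. We take this device from work on existential rules \cite{rt,bourgaux}. In this section the matcher is congruence closure.

\begin{theorem}\label{upper}
Let $T$ be a theory over a finite signature. Suppose that a nondeterministic Turing machine decides $T$-satisfiability of finite sets of ground literals, with all computations on inputs of length $m$ halting within $F(m)$ steps, where $F\geq1$ is nondecreasing. Then $T$ has a sound and complete axiomatization $P$, and there is a constant $c$, such that every branch from an input of size $m\ge2$ has length at most $2^m m^cF(m^c)$. The axiomatization uses no arithmetic, and it needs equality only if inputs may contain equality.
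\end{theorem}

\begin{proof}
Write $B_1,\dots,B_j\Rightarrow C$ for the clause $\neg B_1\vee\dots\vee\neg B_j\vee C$ with trigger $\{B_1,\dots,B_j\}$. A \emph{basic literal} is $p(\bar X)$ or $\neg p(\bar X)$, where $p$ is a predicate of $\Sigma$ or, if inputs may contain it, equality. Introduce a predicate $R_\varphi$ for each basic literal $\varphi$, and a predicate $R_f$ to stand for $f(\bar X)=Y$ for each function symbol $f\in\Sigma$. Introduce also predicates $D$, $\sqsubseteq$ and $A$, and a sort of lists. Below, $R$ ranges over all the $R_\varphi$ and $R_f$.
\begin{align*}
(\mathrm{i})\quad&\varphi(\bar X)\Rightarrow R_\varphi(\bar X),\qquad \varphi(\bar X)\Rightarrow D(X_i),\\
&D(f(\bar X))\Rightarrow R_f(\bar X,f(\bar X)),\qquad D(f(\bar X))\Rightarrow D(X_i);\\[2pt]
(\mathrm{ii})\quad&D(X),D(Y)\Rightarrow X\sqsubseteq Y\vee Y\sqsubseteq X,\qquad X\sqsubseteq Y,\ Y\sqsubseteq Z\Rightarrow X\sqsubseteq Z,\\
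&R(\dots X\dots),\ X\sqsubseteq Y,\ Y\sqsubseteq X\Rightarrow R(\dots Y\dots);\\[2pt]
(\mathrm{iii})\quad&D(X)\Rightarrow A(X,\mathit{nil}),\\
&A(X,L),\ A(Y,L),\ Y\sqsubseteq X,\ \neg(X\sqsubseteq Y)\Rightarrow A(X,\mathit{cons}(Y,L)).
\end{align*}

The remaining rules describe a deterministic machine. It has finitely many registers, holding terms of the sort of $T$, lists of such terms, or stacks of bits. Stacks form a new sort, built from a constant and two unary symbols, and two of them simulate a Turing tape. An atom $S_i(\bar X)$ says that the machine is at instruction $i$ with registers $\bar X$. Copying, pushing, popping and testing for emptiness are rules $S_i(\bar s)\Rightarrow S_j(\bar t)$, where $\bar s$ and $\bar t$ are built from variables and constructors. A query of an atom $Q$ over the registers consists of the rules
\[ S_i(\bar X)\Rightarrow Q\vee\neg Q,\qquad S_i(\bar X),Q\Rightarrow S_j(\bar X),\qquad S_i(\bar X),\neg Q\Rightarrow S_{j'}(\bar X). \]
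Rejection is $S_i(\bar X)\Rightarrow\bot$, and acceptance has no rule. One more rule, with body $A(X,L)$, starts the machine on $\mathit{cons}(X,L)$.

On a list $l=(t_1,\dots,t_j)$ the machine queries every $R$ at every tuple of entries. For each positive answer it writes down the corresponding literal, with a fresh constant $e_i$ in place of $t_i$. Call this set of literals the \emph{table} of $l$. It then simulates the given Turing machine on the table, resolving the $i$th choice by querying a new atom $B(l,i)$, with $i$ held in a stack. It rejects if that computation rejects. All this takes $j^{O(1)}+O(F(j^{O(1)}))$ steps, whatever the answers are.

\emph{Soundness.} Expand a member of $T$ as follows. Lists and stacks are finite sequences, $D$ is always true, $\sqsubseteq$ is a linear order, and each $R$ is the relation it stands for. Let $A(x,l)$ say that $\mathit{cons}(x,l)$ is strictly decreasing. Every table is $T$-satisfiable, so let $B(l,\cdot)$ describe an accepting computation. Let the $S_i$ hold of the reachable configurations. Then all clauses of $P$ are true.

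\emph{Completeness.} Take a saturated branch from $G$, with literal set $M$, and identify terms that $M$ proves equal. We may assume that $G$ contains a term. By (i), $M$ derives $D(t)$ for every subterm $t$ of $G$. It also derives the $R$-atoms that record the structure of these subterms and the truth values of the atoms of $G$. By (ii), $\sqsubseteq$ is a total preorder on the subterms, all its atoms on them are decided, and the derived $R$-atoms respect its equivalence classes. By (iii), the machine is started on a decreasing list with one representative of each class. By saturation it runs to the end, and it cannot reject. So the table of this list holds in a member of $T$. Give each input constant the value of the $e_i$ for its class. By induction every subterm of $G$ gets the value for its class. Hence the atoms of $G$ get their truth values from $M$, and $G$ is $T$-satisfiable.

\emph{Length.} Take any branch from $G$ following $\A$. Call a list of subterms of $G$ \emph{sorted} if $\A\models y\sqsubseteq x\wedge\neg(x\sqsubseteq y)$ whenever $x$ comes before $y$. A sorted list has no repetitions and is determined by its set of entries, so there are at most $2^m$ of them. No literal of the branch equates lists or stacks, so congruence closure identifies these only constructor by constructor. Induction along the branch now shows the following, modulo the equalities derived so far. Every term of the sort of $T$ is a subterm of $G$. In every atom $A(x,l)$, the list $\mathit{cons}(x,l)$ is sorted. Every $S_i$-atom is a configuration of the run on a sorted list, with queries answered by $\A$.

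Thus each instance, when it is made, is equal modulo $\vdash$ to one of $m^{O(1)}$ instances of (i) and (ii), one of $O(2^m m^2)$ instances of (iii), or one of a bounded number of instances for a step in one of these runs. Since redundant instances are not made, each of these is used at most once. This gives the bound.
\end{proof}

\begin{corollary}
With congruence closure as the matcher, a theory over a finite signature has a sound and complete axiomatization whose branches have bounded length on each input if and only if its ground satisfiability problem is decidable. If that problem is in NP, the bound can be $2^m m^{O(1)}$. For $\Card$, no bound $2^{o(m)}$ is possible.
\end{corollary}

\begin{proof}
Everything except ``only if'' follows from Theorems~\ref{main} and~\ref{upper}. Suppose that $P$ is such an axiomatization. If $G$ is $T$-satisfiable, then a maximal branch following a model of $G\cup P$ is saturated. So $G$ is $T$-satisfiable exactly when it has a saturated branch. Each step offers finitely many instances and truth assignments. Ground satisfiability with uninterpreted symbols and linear integer arithmetic is decidable, so we can list all branches and test them.
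\end{proof}

\section{Related Work}

Earlier work on triggers as decision procedures gives sufficient conditions. Dross, Conchon, Kanig and Paskevich \cite{dross} define completeness and termination, and show that axiomatizations with both properties yield decision procedures. Lynch and Miner \cite{lm} obtain complete triggers from saturation, and Han and Lynch \cite{hl} pursue a related approach for equational theories. Bansal et al.\ \cite{bansal15} decide local theory extensions by E-matching. Ge, Garcia and Summers \cite{ggs} prove termination for a set axiomatization adapted from Dafny and Viper, with cardinality removed. We know of no earlier unconditional exponential lower bound that covers all trigger axiomatizations of a theory in NP.

Bansal, Barrett, Reynolds and Tinelli \cite{bansal18} give a dedicated solver for sets with cardinality and identify Venn regions as the main bottleneck. The closely related logic of comparative probability has no finite axiomatization in its own language \cite{ibeling}. Results of that kind do not survive the addition of auxiliary symbols, as is known from the work of Kleene and of Craig and Vaught \cite{cv}. Theorem~\ref{upper} belongs to the latter tradition. Its closest predecessor is the theorem of Bourgaux et al.\ \cite{bourgaux} that terminating existential rules express all decidable queries closed under homomorphisms. We adapted their construction to triggers in order to show that our lower bound is tight.

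Several ingredients of Section 4 come from elsewhere. Fact~\ref{hdr} is due to Hubi\v{c}ka, Kone\v{c}n\'y, Soki\'c and Todor\v{c}evi\'c \cite{hkst}, who also report an independent proof announced by Bourneuf, Kiladjian and Thomass\'e. Lemma~\ref{canonical} applies it by the method of Ehrenfeucht and Mostowski \cite{em}. Tseitin's parity constraints on expanders are standard hard examples with consistent local solutions \cite{urquhart,grigoriev}, and the input $H$ is modelled on the graphs of Cai, F\"urer and Immerman \cite{cfi}. Counting objects through their supports is familiar from Choiceless Polynomial Time \cite{bgs}. The combination of a rational solution with an integer solution in Lemma~\ref{consistent} resembles the algorithm of \cite{bgwz}.

\section{Conclusion}

Trigger axiomatizations can decide every theory with a finite signature and decidable ground satisfiability, but their worst-case branches may have to be exponentially long even when the theory is in NP. For sets with cardinality, no choice of auxiliary symbols or triggers avoids this, and neither do E-matching and linear integer arithmetic. So any finite sound axiomatization of this theory with polynomially bounded branches is incomplete.

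The results concern a fixed finite set of axioms applied to the input as given, and they indicate what a solver must add. Suppose that a preprocessor supplies one ground atom listing all subterms of the input. In the proof of Theorem~\ref{upper} we can then drop (ii) and (iii) and start the machine on that list. Branches become polynomial for every theory in NP. What triggers lack is a way to know that they have seen the whole input.

Two questions remain open. Theorem~\ref{main} chooses the order of instantiation, and we do not know whether the stronger conclusion of Theorem~\ref{pure} holds with equality and arithmetic. Both theorems also let decisions have either polarity. They do not cover a solver that always decides atoms to be false, such as the one in Section 5 of \cite{lm}, and it would be interesting to know whether axioms can exploit such a rule.

\end{document}
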